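# Bisimulation Metrics as Optimal Value Functions: Arbitrary Borel Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Ferns and Precup proved that the bisimulation metric of a Markov decision process with finitely many actions is the smallest optimal value function among the couplings of the process with itself. We remove the restriction on the actions and assume only that the model is Borel. If the supremum over actions ignores the null sets of a reference measure, the theorem holds for every such model, with a Borel optimal coupling. For the true supremum, we show that the metric is the infimum of the coupled optimal values for every model if and only if the projective sets have two regularity properties. Both properties follow from projective determinacy, and both hold after the Lévy collapse of an inaccessible cardinal. Their conjunction fails in the constructible universe. The unrestricted theorem is therefore independent of ZFC relative to an inaccessible cardinal, and it is equiconsistent with one.

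## 1 INTRODUCTION

A Markov decision process (MDP) with a large state space is often simplified by treating similar states alike. Bisimulation metrics (Ferns et al., 2004; 2011) measure similarity by comparing rewards directly and transition laws through optimal transport. They bound differences in optimal value, and hence the cost of the simplification.

Ferns & Precup (2014) gave these metrics an operational meaning. Run two coupled copies of an MDP under common actions, and pay the controller the difference between their rewards. The metric is the optimal value of this problem under the coupling least favourable to the controller. Their theorem allows any standard Borel state space, but only finitely many actions. It therefore covers neither continuous control nor the general Borel model of dynamic programming (Bertsekas & Shreve, 1978).

The restriction hides a real obstacle. The metric alternates suprema over actions with infima over couplings. With uncountably many actions, each alternation can raise the descriptive complexity of the transport cost, until the known duality and selection theorems no longer apply.

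We settle the question for all Borel MDPs, with no assumption of continuity or compactness.

- Given any reference measure on the actions, the theorem holds exactly for the metric defined by the essential supremum (Theorem 3.1). This contains the original theorem. It also gives the result for the true supremum under the usual continuity assumptions (Corollary 3.2).
- For the true supremum in general, the theorem is equivalent to two properties of projective sets (Theorem 3.3). It follows from projective determinacy, fails if $V=L$, and is equiconsistent with an inaccessible cardinal (Theorem 3.4). This is our main result. Its positive half needs a hypothesis beyond ZFC, and the equivalence identifies the weakest possible one.
- The general statement uses an infimum, universally measurable couplings and universally measurable test functions. Counterexamples in ZFC show that each of these changes is needed (Proposition 3.8).

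Section 2 fixes definitions and collects the results we use. Section 3 contains the theorems and their proofs. Section 4 discusses earlier work, and Section 5 lists remaining questions.

## 2 BACKGROUND

We work in ZFC unless a further hypothesis is stated. Our reference for descriptive set theory is Kechris (1995).

### 2.1 BOREL SPACES AND PROJECTIVE SETS

A *space* is a nonempty standard Borel space, and $\mathbb P(X)$ is the space of probability measures on $X$. We write $\mathbb T=\mathbb R/\mathbb Z$ for the circle, $\ell$ for its uniform distribution, and $R_x$ for the section of a relation $R$ at $x$.

A set or map is *universally measurable* (u.m.) if it is measurable for the completion of every probability measure. A *kernel* from $X$ to $Y$ is a u.m. map $X\to\mathbb P(Y)$. Universal measurability is preserved by composition and by integration of bounded functions against kernels, and a sequence of kernels determines a law on trajectories (Bertsekas & Shreve, 1978, Propositions 7.44–7.46).

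Let $\Sigma^1_0=\Pi^1_0$ be the class of Borel sets. The $\Sigma^1_{n+1}$ subsets of $X$ are the projections of the $\Pi^1_n$ subsets of $X\times\mathbb T$, and their complements form $\Pi^1_{n+1}$. The $\Sigma^1_1$ sets are called *analytic*, and are u.m. A set is *projective* if it lies in one of these classes, and a function is projective if its graph is.

Each class is closed under Borel preimages. Any set defined from finitely many projective sets by connectives and quantifiers over spaces is projective. In particular, suprema and infima of bounded projective functions along projective relations are projective. *Projective determinacy* (PD) says that every infinite game of perfect information on the integers with a projective winning set is determined.

### 2.2 THE KANTOROVICH METRIC

Let $\Lambda(\mu,\nu)$ be the set of couplings of $\mu\in\mathbb P(X)$ and $\nu\in\mathbb P(Y)$. For $g:X\times Y\to[0,1]$, put

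$$\mathcal W(g)(\mu,\nu)=\inf_{\lambda\in\Lambda(\mu,\nu)}\lambda(g),\qquad \mathcal D(g)(\mu,\nu)=\sup_{f,e}\,[\mu(f)-\nu(e)].$$

The first expression requires $g$ to be u.m. The second is defined for every $g$, and ranges over bounded u.m. functions with $f(x)-e(y)\le g(x,y)$ everywhere.

In $\mathcal D$ it suffices to use Borel $f,e$ with values in $[0,1]$. Indeed, lower $f$ and raise $e$ on null sets to make them Borel. Shift both so that $\inf e=0$, which gives $f\le1$. Then pass to $\max(f,0)$ and $\min(e,1)$.

All pseudometrics on states will take values in $[0,1]$. For a pseudometric $h$ on $S$, the *Kantorovich metric* is

$$\mathcal K(h)(\mu,\nu)=\sup\{\mu(\psi)-\nu(\psi):\ \psi\text{ u.m. and }\psi(x)-\psi(y)\le h(x,y)\text{ for all }x,y\}.$$

We call such $\psi$ *test functions* for $h$. If $h$ is u.m., then $\mathcal K(h)\le\mathcal W(h)$.

**Lemma 2.1.** *Let $h$ be a lower semicontinuous (lsc) pseudometric on a Polish space. Then $\mathcal W(h)$ is weakly lsc, and $\mathcal K(h)=\mathcal W(h)$, even if only Borel test functions are allowed. An optimal coupling can be chosen as a Borel function of $(\mu,\nu)$.*

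*Proof.* By Villani (2003, Theorem 1.3), the infimum $\mathcal W(h)$ is attained and equals the supremum of $\mu(f)-\nu(e)$ over bounded continuous $f,e$ with $f(x)-e(y)\le h(x,y)$. So $\mathcal W(h)$ is lsc.

Given such $f,e$, take a $\sigma$-compact set $C$ with $\nu(C)=1$ and put $\psi(x)=\inf_{y\in C}[e(y)+h(x,y)]$. This is a countable infimum of lsc functions, so it is a Borel test function. It satisfies $\psi\ge f$ everywhere and $\psi\le e$ on $C$. Hence $\mathcal K(h)\ge\mathcal W(h)$.

The set of $(\mu,\nu,\lambda)$ with $\lambda$ optimal is Borel and has nonempty compact sections. Such a set has a Borel selector (Kechris, 1995, 18.18). □

A set $B\subseteq X\times Y$ is *marginally null* for $(\mu,\nu)$ if $B\subseteq(N\times Y)\cup(X\times N')$ for some Borel sets with $\mu(N)=\nu(N')=0$.

**Theorem 2.2** (Kellerer, 1984; see also Haydon & Shulman, 1996). *An analytic set that is null for every $\lambda\in\Lambda(\mu,\nu)$ is marginally null.*

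### 2.3 BISIMULATION METRICS

An *MDP* consists of spaces $S$ and $A$ and Borel maps $r:A\times S\to[0,1]$ and $P:A\times S\to\mathbb P(S)$. Fix $c\in(0,1)$ for the rest of the paper. For a pseudometric $h$ on $S$, define

$$\begin{aligned}
\theta_a(x,y)&=(1-c)|r_a(x)-r_a(y)|,\\
Q^h_a(x,y)&=\theta_a(x,y)+c\,\mathcal K(h)(P_a(x),P_a(y)),\\
F(h)&=\sup_{a\in A}Q^h_a .
\end{aligned}$$

The map $F$ is monotone on the complete lattice of all pseudometrics on $S$, measurable or not. Its least fixed point $\rho^*$ is the *bisimulation metric*. For finite $A$ it is the metric of Ferns et al. (2011), who use Borel test functions; see the remark after Corollary 3.2.

Universally measurable test functions suit general action spaces because the value iterates $v_n$ of a Borel MDP are u.m. but need not be Borel (Bertsekas & Shreve, 1978). For a reward discount at most $c$, induction from $v_0=0$ shows that each $(1-c)v_n$ is a test function for $\rho^*$. Thus $\rho^*/(1-c)$ still bounds differences in optimal value.

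### 2.4 COUPLED DECISION PROBLEMS

A *coupling* of the MDP is a kernel $K$ from $A\times S^2$ to $S^2$ with $K_a(x,y)\in\Lambda(P_a(x),P_a(y))$ for all $a,x,y$. A *policy* $\pi$ is a sequence of kernels from histories $(z_0,a_0,\dots,z_t)$, where $z_i\in S^2$, to $A$. Put

$$V(K,\pi)(z)=\mathbb E^{K,\pi}_z\sum_{t\ge0}c^t\theta_{a_t}(z_t),\qquad V^*(K)=\sup_\pi V(K,\pi).$$

**Theorem 2.3** (Ferns & Precup, 2014). *If $A$ is finite, there is a Borel coupling $K^*$ with $\rho^*=V^*(K^*)=\min_KV^*(K)$, the minimum being over Borel couplings.*

We use the following standard verification argument.

**Lemma 2.4.** *Let $h:S^2\to[0,1]$ be u.m. and let $\delta\ge0$. Suppose that after every history, with last state $z$, the mean of $\theta_a(z)+cK_a(z)(h)$ under the action distribution of $\pi$ is at most $h(z)+\delta$. Then $V(K,\pi)\le h+\delta/(1-c)$. If the mean is always at least $h(z)-\delta$, then $V(K,\pi)\ge h-\delta/(1-c)$.*

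*Proof.* Multiply the inequality at time $t$ by $c^t$, take expectations and sum. The terms in $h$ telescope. □

For lower bounds, note that every u.m. pseudometric $h$ and every coupling $K$ satisfy

$$\theta_a(z)+cK_a(z)(h)\ge Q_a^h(z).\tag{1}$$

## 3 BISIMULATION VALUE FUNCTIONS FOR GENERAL ACTIONS

### 3.1 ALMOST ALL ACTIONS

Fix $m\in\mathbb P(A)$. Let $F_m(h)(z)$ be the $m$-essential supremum of $a\mapsto Q^h_a(z)$. Let $\Pi_m$ be the set of policies whose action distributions are all absolutely continuous with respect to $m$, and put $V_m^*(K)=\sup_{\pi\in\Pi_m}V(K,\pi)$. For example, if $m$ is a standard Gaussian on $\mathbb R^d$, then $\Pi_m$ consists of the policies with Lebesgue densities.

**Theorem 3.1.** *For every MDP and every $m\in\mathbb P(A)$, the iterates $F_m^n(0)$ converge uniformly to a Borel pseudometric $\rho_m=F_m(\rho_m)$. There is a Borel coupling $K^*$ such that*

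$$\rho_m=V_m^*(K^*)=\min_KV_m^*(K).$$

*For each $\varepsilon>0$, a single Borel stationary policy $\pi\in\Pi_m$ satisfies $V(K,\pi)\ge\rho_m-\varepsilon$ for all $K$.*

*Proof.* We first construct a Polish topology on $S$, with the given Borel sets, that has the following property.

> (T) Every convergent sequence $x_j\to x$ has a subsequence along which, for $m$-almost every $a$, both $r_a(x_j)\to r_a(x)$ and $P_a(x_j)\to P_a(x)$ weakly.

Start with any compatible Polish topology $\mathcal T_0$. Given $\mathcal T_k$, choose a countable base $\mathcal U_k$ that is closed under finite unions and contains the bases chosen earlier. The maps $x\mapsto r_\cdot(x)$ and $x\mapsto P_\cdot(x)(U)$, for $U\in\mathcal U_k$, take values in the separable space $L^1(m)$. They are Borel by Fubini's theorem. Hence some finer Polish topology $\mathcal T_{k+1}$ with the same Borel sets makes them all continuous (Kechris, 1995, 13.11).

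The topology generated by all the $\mathcal T_k$ is Polish with the same Borel sets (Kechris, 1995, 13.3), and $\mathcal U=\bigcup_k\mathcal U_k$ is a base for it. Let $x_j\to x$. By a diagonal argument there is a subsequence along which, for almost every $a$, we have $r_a(x_j)\to r_a(x)$ and $P_a(x_j)(U)\to P_a(x)(U)$ for all $U\in\mathcal U$. Every open set is an increasing union of members of $\mathcal U$, so the portmanteau theorem gives (T).

Next, let $h$ be an lsc pseudometric. Then $F_m(h)$ is a pseudometric, and we claim that it is lsc. Given $z_j\to z$ in $S^2$, pass to a subsequence that realises $\liminf_jF_m(h)(z_j)$ and satisfies (T) in both coordinates. By Lemma 2.1, almost every $a$ satisfies

$$Q^h_a(z)\le\liminf_jQ^h_a(z_j)\le\lim_jF_m(h)(z_j).$$

This proves the claim. Since $\mathcal K=\mathcal W$ on lsc pseudometrics, $F_m$ is a $c$-contraction of this complete space in the uniform norm. Its iterates therefore converge to an lsc fixed point $\rho_m$.

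By Lemma 2.1, choose $K_a^*(x,y)$ optimal for the cost $\rho_m$ and Borel in $(a,x,y)$. For each $z$ and almost every $a$,

$$\theta_a(z)+cK_a^*(z)(\rho_m)=Q_a^{\rho_m}(z)\le\rho_m(z).\tag{2}$$

Lemma 2.4 gives $V_m^*(K^*)\le\rho_m$.

Finally, let $\pi(z)$ be $m$ conditioned on $\{a:Q_a^{\rho_m}(z)>\rho_m(z)-(1-c)\varepsilon\}$, a set of positive measure. This is a Borel stationary policy in $\Pi_m$. By (1) and Lemma 2.4, $V(K,\pi)\ge\rho_m-\varepsilon$ for every $K$. □

**Corollary 3.2.** *Let $A$ be Polish, and assume one of the following.*

1. *For every state $x$ and Borel set $E$, the maps $a\mapsto r_a(x)$ and $a\mapsto P_a(x)(E)$ are continuous.*
2. *The space $S$ is Polish, and $r$ and $P$ are separately continuous in $a$ and $x$, with the weak topology on $\mathbb P(S)$.*

*Then $\rho^*=V^*(K^*)=\min_KV^*(K)$ for a Borel coupling $K^*$.*

*Proof.* Take $m$ with full support. In case 1, use the topology constructed above. In case 2, the given topology already satisfies (T). In both cases $a\mapsto Q^h_a(z)$ is lsc whenever $h$ is, so its supremum equals its essential supremum. Thus $\rho_m$ is a fixed point of $F$ and the limit of $F^n(0)$, so it equals $\rho^*$. Inequality (2) now holds for every action, and Lemma 2.4 applies to every policy. □

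Case 1 includes every countable action set, with the discrete topology. By Lemma 2.1, Borel test functions give the same iterates here. So for finite $A$ we recover the usual metric and Theorem 2.3.

### 3.2 ALL ACTIONS

Without continuity, a null set of actions can determine the metric. The general case is governed by a dichotomy and a uniformization property.

> **(D)** For all spaces $X,Y$ and all $\mu\in\mathbb P(X)$, $\nu\in\mathbb P(Y)$, every projective $B\subseteq X\times Y$ either is marginally null or contains a Borel set of positive measure for some $\lambda\in\Lambda(\mu,\nu)$.

> **(U)** For every projective $R\subseteq X\times Y$ with nonempty sections and every $\varepsilon>0$, there is a kernel $\xi$ such that, for every $x$, the section $R_x$ has inner $\xi(x)$-measure at least $1-\varepsilon$.

**Theorem 3.3.** *The following statements are equivalent.*

1. *Every MDP satisfies $\rho^*(x,y)=\inf_KV^*(K)(x,y)$ for all states $x,y$.*
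2. *For every MDP, $\rho^*$ is u.m., is the only fixed point of $F$, and satisfies $\|\rho^*-F^n(0)\|_\infty\le c^n$. Moreover, for each $\varepsilon>0$ there are a coupling $K_\varepsilon$ and a stationary policy $\pi_\varepsilon$ such that, for all $K$ and $\pi$,*
$$V(K_\varepsilon,\pi)-\varepsilon\le\rho^*\le V(K,\pi_\varepsilon)+\varepsilon .$$
3. *Properties (D) and (U) hold.*

In particular, the truth of statement 1 does not depend on $c$.

**Theorem 3.4.** *The statements of Theorem 3.3 follow from PD. They also hold in the model of ZFC obtained by the Lévy collapse of an inaccessible cardinal to $\omega_1$. They fail if $V=L$, and they imply that $\omega_1$ is inaccessible in $L$. Hence, over ZFC, they are equiconsistent with the existence of an inaccessible cardinal.*

The implication $2\Rightarrow1$ is immediate. For $3\Rightarrow2$ we need Kantorovich duality for projective costs.

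**Lemma 3.5.** *Assume (D). Then every projective set is u.m. For every projective pseudometric $h$, the function $\lambda\mapsto\lambda(h)$ is projective, and $\mathcal K(h)=\mathcal W(h)$.*

*Proof.* Let $E\subseteq X$ be projective and let $\mu\in\mathbb P(X)$. Choose a Borel set $E_0\subseteq E$ of largest measure. Every Borel subset of $\{(x,x):x\in E\setminus E_0\}$ is null for all of $\Lambda(\mu,\mu)$. By (D) this set is marginally null, so $E\setminus E_0$ is $\mu$-null. Thus $E$ is u.m.

Fix a compatible Polish topology on $S$. By inner regularity, $\lambda(h)>s$ if and only if some compact subset of $\{(z,u)\in S^2\times[0,1]:u<h(z)\}$ has $\lambda\otimes\mathrm{Leb}$-measure greater than $s$. The compact sets form a standard Borel space, and the measure of a compact set is jointly Borel in the measure and the set. So this condition on $(\lambda,s)$ is projective.

For duality, fix $\mu,\nu$. Let $\mathcal L$ be the cone of finite positive measures $\lambda$ on $S^2$ whose marginals have densities $\alpha_\lambda\in L^1(\mu)$ and $\beta_\lambda\in L^1(\nu)$. On $L^1(\mu)\times L^1(\nu)$ define

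$$\Phi(\alpha,\beta)=\inf_{\lambda\in\mathcal L}\big[\lambda(h)+\|\alpha-\alpha_\lambda\|_1+\|\beta-\beta_\lambda\|_1\big].$$

This functional is sublinear, and $0\le\Phi(\alpha,\beta)\le\|\alpha\|_1+\|\beta\|_1$.

Given $\lambda\in\mathcal L$, multiply it by $\min\{1,1/\alpha_\lambda(x),1/\beta_\lambda(y)\}$. The resulting measure has marginals at most $\mu$ and $\nu$. Its mass falls short of $1$ by at most

$$1-\mu(\alpha_\lambda)+\mu((\alpha_\lambda-1)^+)+\nu((\beta_\lambda-1)^+)=\mu((1-\alpha_\lambda)^+)+\nu((\beta_\lambda-1)^+).$$

Complete it to a coupling by adding a multiple of the product of the two marginal deficits. Since $0\le h\le1$, this coupling costs at most $\lambda(h)+\|1-\alpha_\lambda\|_1+\|1-\beta_\lambda\|_1$. Hence $\Phi(1,1)\ge\mathcal W(h)(\mu,\nu)$.

By the Hahn–Banach theorem, some linear functional below $\Phi$ agrees with it at $(1,1)$. It has the form $(\alpha,\beta)\mapsto\mu(f\alpha)-\nu(e\beta)$, with $f,e$ Borel and $|f|,|e|\le1$. Evaluating it at $(1,1)$ and at $(\alpha_\lambda,\beta_\lambda)$ gives

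$$\mu(f)-\nu(e)\ge\mathcal W(h)(\mu,\nu),\qquad\int[f(x)-e(y)]\,d\lambda\le\lambda(h)\quad(\lambda\in\mathcal L).$$

Consider the projective set $B=\{(x,y):f(x)-e(y)>h(x,y)\}$. The restriction of a coupling to a Borel subset of $B$ lies in $\mathcal L$, so the second inequality forces it to vanish. By (D), $B$ is marginally null. Reset $f$ to $-1$ and $e$ to $1$ on the respective null sets, so that $f(x)-e(y)\le h(x,y)$ everywhere.

The function $\psi(x)=\inf_y[e(y)+h(x,y)]$ is projective and hence u.m. It is a test function for $h$ with $f\le\psi\le e$. Therefore $\mathcal K(h)(\mu,\nu)\ge\mu(f)-\nu(e)\ge\mathcal W(h)(\mu,\nu)$. □

*Proof of Theorem 3.3, $3\Rightarrow2$.* By Lemma 3.5, $F$ maps projective pseudometrics to projective pseudometrics and is a $c$-contraction on them. Let $d$ be the discrete metric. Every fixed point lies between $F^n(0)$ and $F^n(d)$, which differ by at most $c^n$. This gives uniqueness, the rate of convergence and universal measurability.

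Let $\delta=(1-c)\varepsilon/3$, and put $h=F^n(0)$ with $c^n\le\delta$. Then $h\le F(h)\le\rho^*\le h+\delta$.

Relate $(a,x,y)$ to each $\lambda\in\Lambda(P_a(x),P_a(y))$ with $\lambda(h)<\mathcal W(h)(P_a(x),P_a(y))+\delta$. This relation is projective and has nonempty sections. Let $\xi$ be given by (U) with tolerance $\delta$. Define $K_\varepsilon$ at $(a,x,y)$ as follows: draw $\lambda$ from $\xi(a,x,y)$, replace it by $P_a(x)\otimes P_a(y)$ if its marginals are wrong, and average. This is a coupling, and every action satisfies

$$\theta_a(z)+c(K_\varepsilon)_a(z)(h)\le Q_a^h(z)+2\delta\le h(z)+3\delta.$$

Lemma 2.4 gives $V(K_\varepsilon,\pi)\le\rho^*+\varepsilon$ for every $\pi$.

Next relate $z$ to each $a$ with $Q_a^h(z)>h(z)-\delta$. This relation is also projective with nonempty sections. Property (U) gives a stationary policy $\pi_\varepsilon$ under which the mean of $Q_a^h(z)$ is at least $h(z)-2\delta$. By (1) and Lemma 2.4, every $K$ satisfies $V(K,\pi_\varepsilon)\ge h-2\delta/(1-c)\ge\rho^*-\varepsilon$. □

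### 3.3 TRANSPORT GAMES AND THE CONVERSE

For $1\Rightarrow3$ we encode projective sets in bisimulation metrics. We must compute these metrics exactly without knowing that they are measurable.

A *transport game* of depth $n\ge0$ has position spaces $Z_k=X_k\times Y_k$ for $0\le k\le n$ and a Borel payoff $\varphi:Z_n\to[0,1]$. Each stage $k<n$ has a space $B_k$ of moves and Borel maps

$$p_k:Z_k\times B_k\to\mathbb P(X_{k+1}),\qquad q_k:Z_k\times B_k\to\mathbb P(Y_{k+1}).$$

At $z\in Z_k$, player Max chooses $b\in B_k$. Player Min then chooses a coupling of $p_k(z,b)$ and $q_k(z,b)$, from which the next position is drawn. A strategy $\sigma$ of Max consists of kernels from $Z_k$ to $B_k$. A strategy $\tau$ of Min consists of kernels from $Z_k\times B_k$ to $Z_{k+1}$ with the required marginals. Write $J(\sigma,\tau)(z)$ for the expected payoff from $z$.

Define $g_n=\varphi$ and

$$g_k(z)=\sup_{b\in B_k}\mathcal D(g_{k+1})(p_k(z,b),q_k(z,b)).$$

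We call $g_0$ the *dual value* of the game.

**Lemma 3.6.** *For every transport game there are an MDP whose states include $X_0$ and $Y_0$, and a constant $w_0>0$, with the following properties.*

(a) *On $Z_0$ we have $\rho^*=w_0(2+g_0)$. This also holds if the metric is defined with Borel test functions.*

(b) *Each coupling $K$ determines a strategy $\tau$, Borel if $K$ is, such that $V^*(K)\ge w_0(2+J(\sigma,\tau))$ on $Z_0$ for every $\sigma$.*

*Proof.* Let $S$ be the disjoint union of a point $\bot$ and all the $X_k$ and $Y_k$. States in $X_k\cup Y_k$ have *level* $k$. Put $w_k=(1-c)c^{n-k}/3$. We specify a score $\tilde r\in[-1,2]$ and take $r=(1+\tilde r)/3$.

Each action *names* one or two states other than $\bot$. A state that is not named scores $0$ and moves to $\bot$. There are three kinds of action.

- $\mathrm{probe}(s)$, for $s$ of level $k$, names $s$. It scores $2c^{n-k}$ and moves to $\bot$.
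- $\mathrm{move}(x,y,b)$, for $(x,y)\in Z_k$, $b\in B_k$ and $k<n$, names $x$ and $y$. Both score $0$. They move according to $p_k(x,y,b)$ and $q_k(x,y,b)$ respectively.
- $\mathrm{pay}(x,y)$, for $(x,y)\in Z_n$, names $x$ and $y$. They score $1+\varphi(x,y)$ and $-1$ respectively, and both move to $\bot$.

For $s$ of level $k$ and $s'\ne s$, we have

$$\rho^*(s,s')\ge2w_k,\qquad\rho^*(s,\bot)=2w_k.\tag{3}$$

The lower bound comes from $\mathrm{probe}(s)$. The upper bound at $(s,\bot)$ follows by backward induction on $k$. Probes and payments contribute at most $2w_k$, and moves contribute at most $c\cdot2w_{k+1}=2w_k$.

We now show by backward induction that $\rho^*=w_k(2+g_k)$ on $Z_k$. Let $(x,y)\in Z_k$. An action that fails to name one of $x,y$ treats that state exactly as it treats $\bot$, so by (3) it contributes at most $2w_k$. If $k=n$, the only remaining action is $\mathrm{pay}(x,y)$, which contributes $w_n(2+\varphi(x,y))$.

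Let $k<n$ and write $w=w_{k+1}$. The remaining actions are the moves $\mathrm{move}(x,y,b)$. It therefore suffices to prove, for $p\in\mathbb P(X_{k+1})$ and $q\in\mathbb P(Y_{k+1})$, that

$$\mathcal K(\rho^*)(p,q)=w\big(2+\mathcal D(g_{k+1})(p,q)\big).$$

If $\psi$ is a test function for $\rho^*$, then $f=\psi/w-2$ on $X_{k+1}$ and $e=\psi/w$ on $Y_{k+1}$ are feasible for $\mathcal D(g_{k+1})$. This proves "$\le$".

Conversely, take feasible Borel $f,e$ with values in $[0,1]$. Define $\psi=w(1+f)$ on $X_{k+1}$, $\psi=w(e-1)$ on $Y_{k+1}$, and $\psi=0$ elsewhere. For $(x',y')\in Z_{k+1}$,

$$0\le\psi(x')-\psi(y')=w(2+f(x')-e(y'))\le\rho^*(x',y').$$

Any other two states on which $\psi$ differs include one of level $k+1$, and the difference is at most $2w$. By (3), $\psi$ is a Borel test function. Since $p(\psi)-q(\psi)=w(2+p(f)-q(e))$, this proves "$\ge$" and completes (a).

For (b), put $\tau_k(x,y,b)=K_{\mathrm{move}(x,y,b)}(x,y)$. Given $\sigma$, use the policy that plays $\mathrm{move}(x,y,b)$ with $b\sim\sigma_k(x,y)$ on $Z_k$ for $k<n$, plays $\mathrm{pay}(x,y)$ on $Z_n$, and plays a fixed action elsewhere. From $Z_0$ it earns $c^nw_n(2+J(\sigma,\tau))=w_0(2+J(\sigma,\tau))$. □

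Consequently, statement 1 of Theorem 3.3 implies the following.

> (G) For every transport game, every $z\in Z_0$ and every $\varepsilon>0$, some $\tau$ satisfies $J(\sigma,\tau)(z)\le g_0(z)+\varepsilon$ for all $\sigma$.

We build games by adding stages at the front. Any space $\Omega$ can serve as a position space, as its product with a singleton. We need two constructions.

*A choice by Max.* Suppose a game has dual value $g$ on $Z$, and let $\phi:\Omega\times B\to Z$ be Borel. Add a stage in which the move $b$ takes $\omega$ deterministically to $\phi(\omega,b)$. We have $\mathcal D(g)(\delta_x,\delta_y)=g(x,y)$, as the pair $f=g(x,y)1_{\{x\}}$, $e=1-1_{\{y\}}$ shows. So the new dual value is $\sup_bg(\phi(\omega,b))$. When $B$ is a singleton, this is a Borel substitution.

*A choice by Min.* Here a transport problem carries out a minimisation, a device also used by Toneian (2026). Suppose a game has dual value $g$ on $\Omega\times\mathbb T$. From $\omega$, let Min couple $\delta_\omega\otimes\ell$ with $\ell$, producing a position $((\omega,u),v)$. Then move deterministically to $(\omega,t)$, where $t=v-u$.

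The new dual value is $\inf_tg(\omega,t)$. For the lower bound, take $e=0$, and let $f$ equal this infimum on $\{\omega\}\times\mathbb T$ and vanish elsewhere. For the upper bound, fix $t$ and integrate $f(\omega,u)-e(u+t)\le g(\omega,t)$ over $u$. Under any strategy of Min, the law of $t$ given $\omega$ is a kernel.

Call $g$ *enforceable* if it is the dual value of a game in which, for each $\varepsilon>0$, some $\sigma$ satisfies $J(\sigma,\tau)\ge g-\varepsilon$ everywhere and for all $\tau$. Borel functions into $[0,1]$ are enforceable, by games of depth $0$. Borel substitutions and choices by Min preserve enforceability, because Max can keep the same strategy. Choices by Max require a selection theorem, which we obtain from (G) by induction.

**Lemma 3.7.** *Assume (G). The following hold for every $n\ge0$.*

($a_n$) *The indicator of the intersection of a $\Sigma^1_n$ set and a $\Pi^1_n$ set is enforceable.*

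($b_n$) *For every $\Pi^1_n$ set $C\subseteq\Omega\times\mathbb T$ and every $\varepsilon>0$, there is a kernel $\xi$ such that each nonempty $C_\omega$ has inner $\xi(\omega)$-measure at least $1-\varepsilon$.*

*Proof.* We have already noted ($a_0$).

Assume ($a_n$), and let $C$ be as in ($b_n$). Then

$$g(\omega,t,b)=1[\,b\in C_\omega\text{ and }t\notin C_\omega\,]$$

is enforceable. Put three choices in front of its game: from a single initial position Max chooses $\omega$, then Min chooses $t$, and then Max chooses $b$. The dual value is $\sup_\omega\inf_t\sup_bg=0$. By (G), some $\tau$ holds the expected payoff to at most $\varepsilon/2$. Let $\xi(\omega)$ be the law of $t$ under $\tau$.

Fix $\omega$ with $C_\omega\neq\emptyset$, and fix $b\in C_\omega$. Let Max play these two constants and then enforce $g$ to within $1/2$. The expected payoff $j(t)$ from $(\omega,t,b)$ is u.m. and nonnegative, and is at least $1/2$ for $t\notin C_\omega$. Its $\xi(\omega)$-mean is at most $\varepsilon/2$. Hence $\{j<1/2\}$ is a u.m. subset of $C_\omega$ of measure at least $1-\varepsilon$. This proves ($b_n$).

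Now assume ($a_n$) and ($b_n$). A set as in ($a_{n+1}$) has the form

$$E=\{\omega:\ \exists b\ (\omega,b)\in C\ \text{ and }\ \forall t\ (\omega,t)\in C'\},$$

with $C\in\Pi^1_n$ and $C'\in\Sigma^1_n$. The function $1_C(\omega,b)1_{C'}(\omega,t)$ is enforceable by ($a_n$), and so is its infimum over $t$. Add a choice of $b$ by Max. The dual value becomes $1_E$. By drawing $b$ from the kernel in ($b_n$) and then enforcing to within $\varepsilon$, Max obtains at least $(1-\varepsilon)^2$ on $E$. Payoffs are nonnegative elsewhere, so $1_E$ is enforceable. □

*Proof of Theorem 3.3, $1\Rightarrow3$.* Statement 1 gives (G), so Lemma 3.7 applies. For (U), identify $Y$ with a Borel subset of $\mathbb T$, apply ($b_n$) for large $n$, and move any mass outside $Y$ to a fixed point of $Y$.

For (D), let $B\subseteq X\times Y$ be projective and put $v=\mathcal D(1-1_B)(\mu,\nu)$.

Suppose $v=1$. Choose feasible Borel $f_k,e_k$ with values in $[0,1]$ and $\mu(f_k)-\nu(e_k)\ge1-2^{-k}$. Then $f_k\to1$ and $e_k\to0$ almost everywhere. But $f_k(x)\le e_k(y)$ for $(x,y)\in B$, so $B$ is marginally null.

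Suppose $v<1$, and choose $\varepsilon>0$ with $v+\varepsilon<1-\varepsilon$. By Lemma 3.7 and a Borel substitution, $1-1_B$ is enforceable by a game with $X_0=X$ and $Y_0=Y$. Add a first stage in which Min couples $\mu$ with $\nu$. The dual value is $v$. Take $\tau$ from (G), let $\lambda$ be its first coupling, and let Max enforce $1-1_B$ to within $\varepsilon$. The expected payoff $j$ on $X\times Y$ is u.m., is at least $1-\varepsilon$ outside $B$, and satisfies $\lambda(j)\le v+\varepsilon<1-\varepsilon$. So $\{j<1-\varepsilon\}$ is a u.m. subset of $B$ of positive $\lambda$-measure, and it contains a Borel set of positive measure. □

### 3.4 DETERMINACY AND CONSISTENCY

*Proof of Theorem 3.4.* By Lemma 3.5, (D) makes every projective set Lebesgue measurable. This is false if $V=L$ (Gödel; see Jech, 2003, Chapter 25), and it implies that $\omega_1$ is inaccessible in $L$ (Shelah, 1984). It remains to prove (D) and (U) in the two stated settings.

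**A common reduction.** Suppose the projective set $B\subseteq X\times Y$ is not marginally null. Regard $X$ and $Y$ as disjoint Borel subsets of $2^{\mathbb N}$, and put $\eta=\mu+\nu$. Say that a set *covers* $B$ if it contains at least one coordinate of every point of $B$. Being marginally null then means being covered by an $\eta$-null set.

There is a rational $\varepsilon>0$ such that no open set of measure at most $\varepsilon$ covers $B$. Otherwise there would be covers $O_k$ with $\eta(O_k)\le2^{-k}$, and $\limsup_kO_k$ would be a null cover. Fix this $\varepsilon$. By Theorem 2.2, to prove (D) it suffices to find an analytic $B'\subseteq B$ that is not marginally null.

**Under PD.** We use a two-coordinate version of Harrington's covering game. In round $k\ge1$, player I gives the $k$th digits of two points $x,y\in2^{\mathbb N}$. Player II answers with a clopen set $C_k$ such that $\eta(C_k)\le\varepsilon8^{-k}$. Player I wins if $(x,y)\in B$ and neither coordinate lies in $\bigcup_kC_k$. There are countably many moves and the winning set is projective, so the game is determined.

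If II had a winning strategy, the union of all its answers would cover $B$. This open set would have measure at most $\sum_k4^k\varepsilon8^{-k}=\varepsilon$, which is impossible. So I has a winning strategy. The points it produces against legal plays of II form an analytic set $B'\subseteq B$.

Every null set $N$ is contained in the union of a legal play of II. To see this, enclose $N$ in an open set of measure at most $\varepsilon/8$ and write that set as a disjoint union of clopen sets. Group these into finite blocks so that the tail from the $k$th block onward has measure at most $\varepsilon8^{-k}$. Against this play, I produces a point of $B'$ with both coordinates outside $N$. Hence $B'$ is not marginally null, and (D) holds.

Under PD, every projective relation has a projective uniformization (Moschovakis; see Kechris, 1995, §39). By Lemma 3.5 the uniformizing function is u.m., which gives (U).

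**In the Lévy collapse.** Let $\kappa$ be inaccessible in $V$, and let $G$ be generic for $\mathbb C=\mathrm{Coll}(\omega,{<}\kappa)$. Call a submodel of $V[G]$ *small* if it extends $V$ by a forcing of size less than $\kappa$. We use these standard facts (Solovay, 1970; Jech, 2003, Chapter 26).

- In $V[G]$ we have $\kappa=\omega_1=2^{\aleph_0}$. Any small model and any real lie together in a small model.
- Over each small model, $\kappa$ is inaccessible and $V[G]$ is a $\mathbb C$-generic extension.
- The forcing $\mathbb C$ is homogeneous and $\kappa$-c.c., and is equivalent to each of its tails $\mathrm{Coll}(\omega,[\gamma,\kappa))$.

Choose a small model $M$ containing codes for $B$ and $\eta$. In $M$, let $\mathbb A$ be amoeba forcing (Martin & Solovay, 1970). Its conditions are the open sets of $\eta$-measure less than $\varepsilon$, larger sets being stronger, and it is c.c.c. A generic filter $H_0$ determines an open set $O(H_0)$, the union of its members, of measure at most $\varepsilon$.

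For each $M$-generic $H_0\in V[G]$, some point of $B$ has both coordinates outside $O(H_0)$. By homogeneity, $\mathbb C$ forces this statement over $M[H_0]$. Every condition belongs to such an $H_0$, so $\mathbb A\times\mathbb C$ forces it over $M$.

By the maximal principle and the chain condition, there is a name $\dot z\in M$ for a witness that involves only $\mathbb B=\mathbb A\times\mathrm{Coll}(\omega,{<}\gamma)$, for some $\gamma<\kappa$. If $H=H_0\times H_1\in V[G]$ is $M$-generic for $\mathbb B$, then $V[G]$ extends $M[H]$ by the tail of $\mathbb C$. So, in $V[G]$, the point $\dot z^H$ belongs to $B$ and has both coordinates outside $O(H_0)$.

Let $B'$ be the set of all these points. In $V[G]$, both $\mathbb B$ and its family of dense sets in $M$ are countable. Thus the generic filters form a Borel subset of $2^{\mathbb B}$, on which $H\mapsto\dot z^H$ is Borel. Hence $B'$ is analytic.

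Given a null set $N$, choose an open $O\supseteq N$ with $\eta(O)<\varepsilon$, coded in a small model $M'\supseteq M$. Take an $M'$-generic filter that contains $O$, for the amoeba forcing of $M'$. A maximal antichain of $\mathbb A$ in $M$ is countable there, and its maximality is a coanalytic statement, so it remains maximal in $M'$ (cf. Judah & Shelah, 1988). The restriction $H_0$ of the filter to $\mathbb A$ is therefore $M$-generic. It contains all clopen subsets of $O$, so $O\subseteq O(H_0)$. Taking $H_1$ generic over $M[H_0]$ yields a point of $B'$ with both coordinates outside $N$. This proves (D).

For (U), let $R\subseteq X\times Y$ be projective with nonempty sections. Solovay (1970) proved that, in $V[G]$, such a relation on the reals has a Borel selector Lebesgue-almost everywhere. The isomorphism theorem for measures, with atoms treated separately, extends this to every measure in $\mathbb P(X)$.

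Enumerate $\mathbb P(X)$ as $(\mu_\alpha)_{\alpha<\omega_1}$. Choose Borel selectors $s_\alpha$ on Borel sets $E_\alpha$ with $\mu_\alpha(E_\alpha)=1$. These sets exhaust $X$, since the Dirac measures are listed. Put $s(x)=s_\alpha(x)$ for the least $\alpha$ with $x\in E_\alpha$. On each $E_\beta$, this map is assembled from countably many Borel pieces. So $s$ is a u.m. selector, which gives (U). □

### 3.5 SHARPNESS OF THE FORMULATION

Statement 1 of Theorem 3.3 differs from Theorem 2.3 in three ways. No additional axiom can remove any of them.

**Proposition 3.8.** *In ZFC, each of the following occurs for some MDP and some pair of states.*

1. *No coupling satisfies $V^*(K)=\rho^*$ at the pair.*
2. *Every Borel coupling satisfies $V^*(K)\ge\frac32\rho^*>0$ at the pair.*
3. *The metric defined with Borel test functions is $0$ at the pair, while $V^*(K)\ge c(1-c)$ for every coupling.*

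*Proof.* 1. Let Min choose $t\in\mathbb T$ and pay its representative in $(0,1]$. The dual value is $0$, but every strategy has positive expected payoff. Apply Lemma 3.6.

2. Take a Borel set $C\subseteq\Omega\times\mathbb T$ with nonempty sections and no Borel selector (Kechris, 1995, 18.17). Let Max choose $\omega$ and Min choose $t$, with payoff $1-1_C(\omega,t)$. The dual value is $0$, so $\rho^*=2w_0$ in Lemma 3.6. A Borel coupling gives $t$ a law $\xi(\omega)$ that is Borel in $\omega$. If $\xi(\omega)(C_\omega)>0$ for all $\omega$, then $C$ would have a Borel selector (Kechris, 1995, 18.7). So some $\omega$ earns Max the payoff $1$, and $V^*(K)\ge3w_0$.

3. Let $\Gamma$ be the compact group of $\mathbb Z/2$-valued functions on finite binary strings. Let $\Gamma_i$ consist of those with value $i$ at the empty string. The indicators of infinite branches form a linearly independent Cantor set $D\subseteq\Gamma_1$. Write $L_d$ for the span of $D\setminus\{d\}$. The relation $t\in L_d$ is $\sigma$-compact, and $\bigcap_dL_d=\{0\}$. Choose disjoint coanalytic sets $C_0,C_1\subseteq D$ that no Borel set separates (Kechris, 1995, §35.A).

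The states are $\Gamma\sqcup(\Gamma_0\times D)\sqcup\{s_0,s_1,\bot\}$. Under every action, $s_i$ moves uniformly to $\Gamma_i$ and all other states move to $\bot$.

Parametrise the analytic set $\{(d,i)\in D\times\{0,1\}:d\notin C_i\}$ by a Borel map. An action consists of some $u\in\Gamma$ and a parameter for some $(d,i)$. Let $\chi$ be the indicator of $u+L_d$. The reward at $t\in\Gamma$ is $\chi(t)$. The reward at $(t,d')$ is $\chi(t+d')$ if $i=0$ and $\chi(t)$ if $i=1$. All other rewards are $0$.

We have $\chi(t+d')=\chi(t)$ whenever $d'\ne d$. So under every action, $(t,d')$ behaves like $t$ if $d'\in C_0$, and like $t+d'$ if $d'\in C_1$. These pairs have distance $0$. For a Borel test function $\psi$, the Borel map $d'\mapsto\int_{\Gamma_0}\psi(t,d')\,dt$ therefore equals $P(s_i)(\psi)$ on $C_i$. Inseparability forces $P(s_0)(\psi)=P(s_1)(\psi)$. So the metric defined with Borel test functions vanishes at $(s_0,s_1)$.

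On the other hand, for each $(t,t')\in\Gamma_0\times\Gamma_1$ there is a $d$ with $t+t'\notin L_d$, and an $i$ with $d\notin C_i$. With $u=t$, the corresponding action gives rewards $1$ and $0$. A Borel relation has a u.m. selector (Kechris, 1995, 18.1), so a policy can choose such an action at every $(t,t')$. It earns $c(1-c)$ from $(s_0,s_1)$ under every coupling. □

## 4 RELATED WORK

The closest result is that of Ferns & Precup (2014), whose coupled MDP we use unchanged. A finite precursor is due to Chen et al. (2012). For finite Markov chains, the connection with bicausal transport is developed by Moulos (2021) and Calo et al. (2024). For finite systems with choice, Bacci et al. (2021) give a game formulation. Suilen & Pérez (2026) treat the metric of a finite MDP as the value of a robust MDP and compute it in polynomial time.

On general state spaces, Ferns et al. (2014) refine the topology to make a model with finitely many actions continuous. Theorem 3.1 adapts that idea to maps into $L^1(m)$. Luckhardt et al. (2025) study bisimulation pseudometrics on analytic state spaces with countably many actions. Fijalkow et al. (2017) show that uncountably many labels can break the logical characterization of bisimilarity, and that continuity restores it. None of these papers gives a coupling formula for general Borel actions.

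Transport duality beyond semicontinuous costs goes back to Kellerer (1984). Perturbing the marginals, as in Lemma 3.5, is an approach also taken by Beiglböck et al. (2012) for Borel costs. Toneian (2026) rewrites parametrised minimisation problems as transport problems, and deduces that the transport value of a Borel cost need not be Borel. Our choice by Min is a construction of that kind. What we add is its repeated use inside a single MDP (Lemma 3.6) and the recovery of selection principles from the value identity (Lemma 3.7).

Set-theoretic independence has appeared in control before. Maitra et al. (1990) show that measurability of the optimal return in Borel gambling problems with negative utility is equivalent to measurability of all $\Sigma^1_2$ sets. Prikry & Sudderth (2016) study measurability of the values of parametrised games. Zoble (2026) proves an equivalence between a measurable uniformization principle and a statement about correlated equilibria. The covering game and the forcing methods of Section 3.4 are classical, and determinacy was applied to capacities by Busch (1979).

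## 5 CONCLUSIONS AND FUTURE WORK

The value function representation of bisimulation metrics does not depend on having finitely many actions. Up to null sets of actions, it holds for every Borel MDP. With all actions counted, it holds for every Borel MDP exactly when (D) and (U) do. In that case the metric is the value of a game between a policy and a coupling, and both sides have stationary strategies that are uniformly near-optimal.

Our results concern the metric defined by the fixed-point equation. We make no general claim that its zero set is bisimilarity. In the third example of Proposition 3.8, the states $s_0,s_1$ are bisimilar when transitions are compared on Borel sets only, and yet every coupling separates them.

We do not know whether (D) implies (U). It would also be useful to describe the individual MDPs for which a Borel optimal coupling exists. Finally, our proofs use discounting to approximate the metric uniformly by finite iterates, so the total and average reward criteria raised by Ferns and Precup will need further arguments.
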